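# The Return on Memory in Output-Feedback Control of Linear Plants under Fading Channels: Convergence Rates and Exact Scalar Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory output-feedback (MOF) controller acts on the last $\kappa$ measurements. This paper studies how fast its best achievable performance approaches the infinite-memory limit, for linear plants that transmit every sample over an i.i.d. fading channel. For multivariable plants satisfying the standard rank conditions, the mean-square $\mathscr H_\infty$ level is within $O(\kappa^{-1/2})$ of its limit, when that limit is finite and positive. Under an additional nondegeneracy condition, the bound is $O(\kappa^{-1}\log\kappa)$. For scalar plants without poles or zeros on the unit circle, two indices are expanded exactly to order $1/\kappa$: the critical signal-to-noise ratio of the channel, and the fading-free $\mathscr H_\infty$ level of the measured output. The coefficients come from finite-dimensional convex programs. They can be positive for a first-order plant with one extra input delay, so the second multivariable bound is optimal up to the logarithm. The scalar lower bounds pass by linearization to interval type-2 (IT2) fuzzy loops whose membership functions are continuous at the origin.

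## I. Introduction

Storing past measurements is a common way to improve a static controller while keeping its simple structure. Memory state feedback was developed in [2], and memory output feedback for uncertain systems in [3]. The authors of [1] combined an MOF controller with event triggering for IT2 fuzzy systems under fading. Their certified $\mathscr H_\infty$ level decreases with $\kappa$, and their Remark 3 raises the trade-off between this gain and the cost of memory. Sufficient design conditions cannot settle that trade-off, because they do not separate the value of memory from the conservatism of the certificate.

The infinite-memory limit is better understood. An MOF controller is a stable filter, so stabilizability is governed by the parity interlacing property [4], [5]. For scalar sensitivity problems, optimization over stable controllers was studied in [6]–[8]. Ganesh and Pearson [7], [8] found the optimal values by logarithmic interpolation and showed that the optimal controllers are in general irrational. Related extremal problems are surveyed in [9]. For multivariable plants, the usual stable $\mathscr H_\infty$ designs rest on sufficient conditions [10]. Fading thresholds for unrestricted linear controllers were obtained in [11], [12].

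On the other hand, geometric convergence is known when closed-loop responses or disturbance-response policies are truncated [13], [14]. Those controllers may be unstable as maps from output to input, so the results do not apply to MOF controllers. To the author's knowledge, no convergence rate was known for MOF controllers when the stability of the controller is an active constraint. The contributions are as follows.

(1) Polynomial rates are proved for the multivariable mean-square $\mathscr H_\infty$ problem under fading: $\kappa^{-1/2}$ under rank conditions, and $\kappa^{-1}\log\kappa$ if a nondegeneracy condition also holds (Theorem 1).

(2) For scalar plants without poles or zeros on the unit circle, the exact coefficient of $1/\kappa$ is found for the fading threshold and for fading-free output disturbance attenuation (Theorem 2). In the latter problem, convergence is either geometric or exactly of order $1/\kappa$.

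(3) For loops that transmit every sample and have membership functions continuous at the origin, additional fuzzy rules cannot overcome these lower bounds (Corollary 1).

Three tools are borrowed. The logarithmic parametrization comes from [7], [8]. The change of frequency in Theorem 1 is the subordination map of free multiplicative convolution [15]. The polynomials in Theorem 2 are modelled on Chebyshev filters; compare the extremal polynomials of [16].

**Notations.** $\lambda$ is the unit delay, $\mathbb D$ the open unit disc and $\mathbb T$ its boundary. Functions on $\mathbb T$ are also regarded as functions of $\theta$, with $\lambda=e^{i\theta}$ and $\langle f\rangle=\frac1{2\pi}\int f\,d\theta$. Polynomials have real coefficients. $\rho$ is the spectral radius. $C$ and $c_0$ are positive constants that may change between lines. The theorems of Herglotz and Littlewood can be found in [17].

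## II. Model Description and Problem Formulation

### A. Plant

Consider the one-rule case of the model in [1]:
$$x(t+1)=Ax(t)+B_uu(t)+B_dd(t),\qquad y=C_yx,\qquad z=C_zx. \tag{1}$$
The dimensions of $x,u,d,y$ are $n_x,n_u,n_d,n_y$. The disturbance $d\in\ell_2$ is deterministic.

### B. MOF Controller Subject to Fading

At every step, the last $\kappa$ outputs are sent in one packet, and
$$u(t)=\alpha_f\,\xi(t)\sum_{i=1}^{\kappa}K^{(i)}y(t-i+1).$$
Here $\alpha_f\in(0,1]$ is the known actuator efficiency. The gains $\xi(t)$ are i.i.d., with mean $\bar\xi\ne0$ and variance $\sigma^2\bar\xi^2$. With $K(\lambda)=-\alpha_f\bar\xi\sum_iK^{(i)}\lambda^{i-1}$,
$$u=\bar u+v,\qquad \bar u=-Ky,\qquad v(t)=(\xi(t)/\bar\xi-1)\,\bar u(t). \tag{2}$$
A controller of memory $\kappa$ is thus a polynomial matrix of degree less than $\kappa$.

### C. Closed-Loop System

The *loop equations* of $K$ at $\zeta\in\overline{\mathbb D}$, with inputs $f=(f_x,f_y,f_u)$, are
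$$(I-\zeta A)x-\zeta B_uu=f_x,\qquad u=-K(\zeta)(C_yx+f_y)+f_u. \tag{3}$$
Call $K$ *stabilizing* if (3) is uniquely solvable for every $\zeta\in\overline{\mathbb D}$. Taking $f=(\zeta B_dd,0,0)$ defines the maps $G_{zd},G_{ud}$ from $d$ to $z,\bar u$. Taking $f=(0,0,v)$ defines the maps $G_{zv},G_{uv}$ from $v$ to $z$ and $\bar u=u-v$. Put
$$\Omega_0=\sigma^2\langle G_{zv}^*G_{zv}\rangle,\qquad \mathcal T(X)=\sigma^2\langle G_{uv}^*XG_{uv}\rangle .$$

**Definition 1.** If the loop is mean-square exponentially stable, $\gamma(K)$ is the least $\gamma$ such that $\mathbb E\sum|z(t)|^2\le\gamma^2\sum|d(t)|^2$ from zero initial state. Otherwise $\gamma(K)=\infty$. Let $\gamma_\kappa$ be the infimum of $\gamma(K)$ over controllers of memory $\kappa$, and let $\gamma_\infty=\lim\gamma_\kappa$. Let $\sigma_\kappa$ be the supremum of the $\sigma$ for which such a controller gives mean-square exponential stability.

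The following fact is standard; compare [11], [18].

**Lemma 1.** *The loop is mean-square exponentially stable if and only if $K$ is stabilizing and $\rho(\mathcal T)<1$. In that case, with $\Omega=\Omega(K)$ solving $\Omega=\Omega_0+\mathcal T(\Omega)$,*
$$\gamma(K)^2=\max_{\mathbb T}\|G_{zd}^*G_{zd}+G_{ud}^*\Omega G_{ud}\|. \tag{4}$$

**Proof.** The signal $v$ is a martingale difference sequence with $\mathbb Evv^T=\sigma^2\mathbb E\bar u\bar u^T$. Second moments of the augmented state therefore evolve by a sum $\mathcal A+\mathcal B$ of positive maps, coming from the mean loop and the noise. Expanding $\sum_k(\mathcal A+\mathcal B)^k$ shows that it converges exactly when $\rho(\mathcal A)<1$ and $\rho((I-\mathcal A)^{-1}\mathcal B)<1$. The last map has the same nonzero spectrum as $\mathcal T$.

From zero initial state, $Y=\sum_t\mathbb E\bar u\bar u^T$ satisfies $Y=Y_0+\mathcal T^*(Y)$, where $Y_0$ is the same sum for the mean loop. Hence
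$$\mathbb E\|z\|^2=\|G_{zd}d\|^2+\operatorname{tr}\Omega_0Y=\|G_{zd}d\|^2+\operatorname{tr}\Omega Y_0,$$
which gives (4). $\square$

## III. Main Results

### A. Multivariable Plants

**Assumption 1.** $0<\gamma_\infty<\infty$, and for every $\lambda\in\mathbb T$ the matrices
$$\begin{bmatrix}I-\lambda A&\lambda B_u\\ C_z&0\end{bmatrix},\qquad \begin{bmatrix}I-\lambda A&\lambda B_d\\ C_y&0\end{bmatrix}$$
have full column rank and full row rank, respectively.

Call $\Omega_\infty$ a *limit weight* if $\Omega(K_j)\to\Omega_\infty$ along some sequence with $\gamma(K_j)\to\gamma_\infty$. Step 1 below shows that one exists. On complex triples $p=(x,u,d)$ define the Hermitian form
$$H(p)=\gamma_\infty^2|d|^2-|C_zx|^2-u^*\Omega_\infty u,$$
and let $H(p,p')$ be its polarization, linear in $p'$. For $\lambda\in\mathbb T$ let
$$V_2=\{p:(\lambda^{-1}I-A)x=B_uu+B_dd\},\quad V_1=V_2\cap\{C_yx=0\},\quad V_0=V_1\cap\{u=0\}.$$

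**Assumption 2.** For some limit weight, $H$ is nondegenerate on $V_0$, $V_1$ and $V_2$ for every $\lambda\in\mathbb T$.

Remark 1 gives classes of plants for which this is automatic.

**Theorem 1.** *Under Assumption 1, for all large $\kappa$,*
$$\gamma_\kappa-\gamma_\infty\le C\kappa^{-1/2}.$$
*Under Assumptions 1 and 2, for all large $\kappa$,*
$$\gamma_\kappa-\gamma_\infty\le C\,\frac{\log\kappa}{\kappa}.$$
*The constants depend only on the plant and $\sigma$.*

**Proof.** A nearly optimal controller, of arbitrarily long memory, will be compressed by a change of frequency.

*Step 1: bounds independent of the memory.* Let $\gamma(K)\le\gamma_\infty+1$ and $\zeta\in\mathbb T$. The row rank condition provides $(x_0,d)$, linear and uniformly bounded in $f$, such that
$$(I-\zeta A)x_0+\zeta B_dd=f_x+\zeta B_uf_u,\qquad C_yx_0=-f_y.$$
If $(x,u)$ solves (3), then $(x-x_0,u-f_u)$ is the response to the disturbance $d$. Its regulated output has norm at most $\gamma(K)|d|$, so the column rank condition bounds this response by $C|d|$. By the maximum principle,
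$$|(x,u)|\le M|f|\qquad(\zeta\in\overline{\mathbb D}), \tag{5}$$
where $M>1$ does not depend on $K$.

Taking $f=(0,0,v)$ gives $G_{uv}=G_{ud}\Theta$ on $\mathbb T$, with $\|\Theta\|\le C$. Thus (4) bounds $\mathcal T(\Omega)$. For every stabilizing controller, the column rank condition also gives $|(I+G_{uv})v|\le C|G_{zv}v|$ on $\mathbb T$, and $G_{uv}(0)=0$. Consequently,
$$\Omega\le CI,\qquad \Omega_0\ge c_0\sigma^2I, \tag{6}$$
and the second bound holds for every stabilizing controller.

The matrix $R=(I-\zeta A+\zeta B_uKC_y)^{-1}$ satisfies $\|R\|\le M$ and $R(0)=I$, and its determinant has no zeros. Define
$$h=n_x\log M-\log\det R.$$
Then $\operatorname{Re}h\ge0$, $h(0)=n_x\log M$ and $\|R^{-1}\|\le e^{\operatorname{Re}h}$. Assumption 1 makes $B_u$ injective and $C_y$ surjective, so $\zeta Ke^{-h}$ is bounded by a constant. By the Schwarz lemma,
$$\|K(\zeta)\|\le Ce^{\operatorname{Re}h(\zeta)}. \tag{7}$$

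*Step 2: the change of frequency.* For a large integer $N$, put $\epsilon=(\log N)/N$ and $r=1-4\epsilon$. Choose $K$ with
$$\gamma(K)^2\le\gamma_\infty^2+1/N,\qquad \|\Omega(K)-\Omega_\infty\|\le1/N.$$
By Rouché's theorem, the equation
$$\varphi=\lambda\,e^{-h(\varphi)/N}$$
has exactly one solution $\varphi(\lambda)\in\mathbb D$ for each $\lambda\in\mathbb D$. It is analytic in $\lambda$ and has real Taylor coefficients. For $\lambda\in\overline{\mathbb D}$ put
$$\zeta(\lambda)=\varphi(r\lambda)=\lambda e^{-\eta(\lambda)},\qquad \eta(\lambda)=-\log r+h(\varphi(r\lambda))/N=\sum_{k\ge0}\eta_k\lambda^k.$$
Then
$$\operatorname{Re}\eta\ge0,\quad |\eta_0|\le C\epsilon,\quad |\eta_k|\le Cr^k/N\ \ (k\ge1),\quad \langle|\eta|\rangle\le C\epsilon,\quad |\eta|\le CN^{-1/2}. \tag{8}$$
The first four bounds follow from the Herglotz representation of $h\circ\varphi$. Its kernel has mean modulus $O(\log N)$ on the circle of radius $r$.

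For the last bound, write $h(\zeta)=\int_{\mathbb T}\frac{s+\zeta}{s-\zeta}\,d\tau(s)$, where $\tau\ge0$ has mass $h(0)$. At a point $\zeta=\varphi(\lambda)$ with $|\zeta|\ge1/2$,
$$(1-|\zeta|^2)\int\frac{d\tau(s)}{|s-\zeta|^2}=\operatorname{Re}h(\zeta)\le N\log\frac1{|\zeta|}\le2N(1-|\zeta|^2).$$
The Cauchy–Schwarz inequality gives $|h(\zeta)|\le C\sqrt N$. For $|\zeta|\le1/2$ one has $|h(\zeta)|\le3h(0)$. This proves (8).

By Lagrange inversion, the $k$th Taylor coefficient of $K\circ\varphi$ equals $1/k$ times the $(k-1)$th coefficient of $K'e^{-kh/N}$. Now $K'e^{-h}=(Ke^{-h})'+h'Ke^{-h}$ and $|h'|\le2h(0)(1-|\zeta|)^{-2}$. Hence (7) gives
$$\|K'e^{-kh/N}\|\le C(1-|\zeta|)^{-2}\qquad(k\ge N).$$
Cauchy's estimate at radius $1-1/k$ shows that the $k$th coefficient of $K\circ\varphi$ is $O(k)$ for $k\ge N$. The Taylor polynomial $K_N$ of degree $N$ of $K(\zeta(\lambda))$ therefore satisfies
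$$\|K_N(\lambda)-K(\zeta(\lambda))\|\le C\sum_{k>N}kr^k\le CN^{-2}\qquad(\lambda\in\overline{\mathbb D}). \tag{9}$$

*Step 3: stability and the first rate.* Let $Q_1,Q_2,Q_3$ be polynomial matrices with $\|Q_i\|\le C(|\eta|+\epsilon)$ on $\mathbb T$. They are $O(N^{-1/2})$ on $\overline{\mathbb D}$. Define
$$\tilde K=(I-Q_1)\,[K_N(I+Q_2)+Q_3],$$
and mark its closed-loop quantities with tildes. With $f_y=0$, its control law reads
$$(I-Q_1)^{-1}(\tilde u-f_u)+Q_3\tilde y=-K_N(I+Q_2)\tilde y. \tag{10}$$
By (9) and (10), a solution of the loop equations of $\tilde K$ at $\lambda$ also solves those of $K$ at $\zeta(\lambda)$, with additional inputs of norm at most
$$C\Big(|\eta|+\sum_i\|Q_i\|+N^{-2}\Big)\big(|(\tilde x,\tilde u)|+|f|\big).$$
For large $N$, (5) then excludes nonzero solutions with $f=0$, so $\tilde K$ is stabilizing. It also shows that the responses of $\tilde K$ are uniformly bounded, and that each of the four maps satisfies
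$$\tilde G(\lambda)=G(\zeta(\lambda))+O(|\eta(\lambda)|+\epsilon)\qquad(\lambda\in\mathbb T). \tag{11}$$

Let $\sigma>0$. Since $\zeta(0)=0$, composition with $\zeta$ does not increase $\mathscr H_2$ norms (Littlewood). Together with (8) and (11), this gives
$$\tilde\Omega_0+\tilde{\mathcal T}(\Omega)\le\Omega+C\epsilon I.$$
By (6), if $t$ is a sufficiently large fixed multiple of $\epsilon$, then
$$\tilde\Omega_0+\tilde{\mathcal T}((1+t)\Omega)\le(1+t)(\Omega+C\epsilon I)-t\tilde\Omega_0\le(1+t)\Omega.$$
As $\tilde\Omega_0>0$, it follows that
$$\rho(\tilde{\mathcal T})<1,\qquad \tilde\Omega\le\Omega+C\epsilon I. \tag{12}$$
For $\sigma=0$, (12) is trivial.

Take $Q_i=0$. Then (4), (11), (12) and the maximum principle give $\gamma(\tilde K)^2\le\gamma_\infty^2+CN^{-1/2}$, with memory $N+1$. This is the first assertion.

*Step 4: compensating the change of frequency.* Let Assumption 2 hold, and let $\lambda\in\mathbb T$. For $p=(x,u,d)\in V_2$, let $Z_0p=(x_0,0,d_0)$ be the minimum-norm solution of
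$$(\lambda^{-1}I-A)x_0-B_dd_0=-\lambda^{-1}x,\qquad C_yx_0=0. \tag{13}$$
Put $W_0=V_0$, and let $W_i$ be the $H$-orthogonal complement of $V_{i-1}$ in $V_i$, for $i=1,2$. Then $V_2=W_0\oplus W_1\oplus W_2$, and $H$ is nondegenerate on each summand.

Define a Hermitian form $H_1$ on $V_2$ by prescribing, for $p\in W_i$ and $p'\in W_j$,
$$H_1(p,p')=H(p,Z_0p')\quad(i>j),\qquad H_1(p,p')=-M_1p^*p'\quad(i=j).$$
The spaces have constant dimension by the row rank condition, and they depend smoothly on $\lambda$. One constant $M_1$ therefore makes $H_1\le0$ on all of $\mathbb T$. Define $Z_1:V_2\to V_2$ by
$$H(p,Z_1p')=H_1(p,p')-H(p,Z_0p').$$
Then $Z_1W_j$ is $H$-orthogonal to $W_i$ for $i>j$, so $Z_1$ preserves $V_0$ and $V_1$.

The map $p\mapsto(u,y)$, where $y=C_yx$, is surjective on $V_2$ and has kernel $V_0$. It annihilates the range of $Z_0$. Hence there are matrices $X_i(\lambda)$ such that $Z=Z_0+Z_1$ satisfies
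$$H(p,Zp)\in(-\infty,0],\qquad Zp\mapsto(X_1u+X_3y,\ X_2y). \tag{14}$$
The $X_i$ are smooth on $\mathbb T$, have real Fourier coefficients $X_{i,k}$, and do not depend on $N$.

Let $Q_i$ consist of the terms of index $0,\dots,2N$ in the Fourier series of $\eta X_i$. By (8), the terms of negative index have total norm at most $C\epsilon\sum_k|k|\|X_{i,k}\|$. The terms of index above $2N$ have total norm at most
$$C\sum_{k>N}|\eta_k|+C\sum_{k>N}\|X_{i,k}\|=O(\epsilon).$$
Thus $Q_i=\eta X_i+O(\epsilon)$ on $\mathbb T$. Step 3 applies, and $\deg\tilde K\le5N$.

*Step 5: the second rate.* Let $\tilde p\in V_2$ be the response of $\tilde K$ at $\lambda\in\mathbb T$ to a disturbance of norm one. Then $|\tilde p|\le C$. Put $p=\tilde p+\eta Z\tilde p$, and note that $|\eta|^2=O(\epsilon)$.

Since $\zeta^{-1}=\lambda^{-1}(1+\eta)+O(\epsilon)$, (13) shows that $p$ satisfies the plant equation at $\zeta$ up to $O(\epsilon)$. By (9), (10) and (14), it also satisfies
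$$u=-K(\zeta)(y+O(\epsilon))+O(\epsilon).$$
By (5), $p$ is within $O(\epsilon)$ of an exact disturbance response of $K$ at $\zeta$. The maximum principle and (4) then give $H(p)\ge-C\epsilon$. On the other hand, $\operatorname{Re}\eta\ge0$ and (14) give
$$H(p)=H(\tilde p)+2(\operatorname{Re}\eta)H(\tilde p,Z\tilde p)+O(|\eta|^2)\le H(\tilde p)+C\epsilon .$$
So $H(\tilde p)\ge-C\epsilon$. With (4) and (12), this yields $\gamma(\tilde K)^2\le\gamma_\infty^2+C\epsilon$, with memory $5N+1$. $\square$

**Remark 1.** Assumption 2 follows from Assumption 1 if $n_u=n_y$, $C_z=C_y$, and either (i) $\sigma=0$, or (ii) $B_d=B_u$ and $\sigma<1$.

Indeed, on $V_1$ the triple is determined by $d$. In case (i), $H=\gamma_\infty^2|d|^2$ there. In case (ii), $u=-d$ there, and (4) gives $\Omega_\infty\le\sigma^2\gamma_\infty^2I$. So $H$ is positive definite on $V_1$, which has dimension $n_d$. By the column rank condition, it is negative definite on $V_2\cap\{d=0\}$, which has dimension at least $n_u$. Finally, $\dim V_2=n_u+n_d$.

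**Remark 2.** A stable rational controller is the uniform limit of its truncations, so $\gamma_\infty$ is also the infimum over stable rational $K$ in (2). Theorem 1 thus bounds the order needed for accuracy $\varepsilon$ in multivariable stable $\mathscr H_\infty$ control. The bound is $O(\varepsilon^{-2})$ under Assumption 1, and $O(\varepsilon^{-1}\log\varepsilon^{-1})$ under both assumptions. The theorem does not provide an algorithm for computing $\gamma_\infty$.

### B. Exact Constants for Scalar Plants

Let $n_u=n_y=1$, and put
$$a=\det(I-\lambda A),\qquad b=a\lambda C_y(I-\lambda A)^{-1}B_u,\qquad q=a+bK.$$
Then $q(0)=1$, and $K$ is stabilizing exactly when $q$ has no zeros in $\overline{\mathbb D}$. Two problems are considered.

*Problem F (fading threshold).* Put $c=a$. Since $G_{uv}=a/q-1$, Lemma 1 gives the critical signal-to-noise ratio
$$\sigma_\kappa^{-2}=J_\kappa-1,\qquad J_\kappa=\inf\langle|c/q|^2\rangle .$$

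*Problem H (disturbance attenuation).* Let $\sigma=0$, $n_d=1$ and $C_z=C_y$. Put $c=a\lambda C_y(I-\lambda A)^{-1}B_d$. Then
$$\gamma_\kappa=\inf\max_{\mathbb T}|c/q|.$$

Both infima are over stabilizing controllers of memory $\kappa$.

**Assumption 3.** The polynomials $a,b$ are coprime, $bc$ has no zeros on $\mathbb T$, and $a>0$ at the zeros of $b$ in $(-1,1)$.

The last condition is parity interlacing. It is necessary for stabilization, since $q=a$ at those zeros.

Let $\beta$ be the monic factor of $b$ containing its zeros in $\mathbb D$, and let $\nu=\deg\beta$. Note that $\beta(0)=0$. Define
$$\mathcal W=\{P(\cos\theta)/|\beta|^2:\deg P<\nu\},\qquad \mathcal W_+=\{w\in\mathcal W:w\ge0\}.$$
The space $\mathcal W$ has dimension $\nu$ and contains $1$.

Let $f$ be analytic near $\overline{\mathbb D}$, with real coefficients. If $\beta$ divides $f$, then $wf$ extends analytically to $\overline{\mathbb D}$ and vanishes at $0$, so $\langle w\operatorname{Re}f\rangle=0$. No nonzero $w\in\mathcal W$ annihilates every $f$. By counting dimensions,
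$$f\bmod\beta\quad\text{and}\quad w\mapsto\langle w\operatorname{Re}f\rangle\quad\text{determine each other.} \tag{15}$$

Choose a logarithm of $a$ near each zero of $\beta$, symmetric under conjugation and equal to $0$ at $0$. Interpolate it, with multiplicities, by a polynomial $f$. The functional $\ell(w)=\langle w\operatorname{Re}f\rangle$ on $\mathcal W$ is called a *branch*. The branches form a translate of a discrete group, and there is just one if all zeros of $\beta$ are real.

By (15), a polynomial $q$ with no zeros in $\overline{\mathbb D}$ and $q(0)>0$ satisfies $q\equiv a\pmod\beta$ exactly when, for some branch,
$$\langle w\log|q|\rangle=\ell(w)\qquad(w\in\mathcal W).$$
Such a $q$ is said to lie on the branch $\ell$. Put $L(w)=\ell(w)-\langle w\log|c|\rangle$, and consider two convex programs.

- **Problem F.** Let $w_\ell$ maximize $\langle w-w\log w\rangle-2L(w)$ over $\mathcal W_+$. Put $g_\ell=-\frac12\log w_\ell$ and $J(\ell)=\langle w_\ell\rangle$.
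- **Problem H.** Let $g_\ell$ be the minimum of $L$ over $\{w\in\mathcal W_+:\langle w\rangle=1\}$. Let $\mathcal M_\ell$ be the set of minimizers, take $w_\ell\in\mathcal M_\ell$, and put $\gamma(\ell)=e^{-g_\ell}$.

**Lemma 2.** *In both problems, there is a unique even nonnegative measure $\mu$ on $\mathbb T$ such that*
$$L(w)=\langle wg_\ell\rangle+\int w\,d\mu\qquad(w\in\mathcal W). \tag{16}$$
*It consists of finitely many atoms $\mu_j>0$, possibly none, located at zeros $\theta_j$ of $w_\ell$.*

**Proof.** The objective of Problem F is strictly concave and tends to $-\infty$ at infinity. Its derivative at $0$ in the direction $1$ is $+\infty$. It therefore has a unique maximizer $w_\ell\ne0$, and $\log w_\ell\in L^2$.

In both problems, optimality says that $L(w)-\langle wg_\ell\rangle$ is nonnegative on $\mathcal W_+$ and zero at $w_\ell$. Since $1\in\mathcal W$, this functional extends to a nonnegative measure, which can be symmetrized. Any such measure is supported on the zeros of $w_\ell$. These give fewer than $\nu$ values of $\cos\theta$, so polynomial interpolation proves uniqueness. $\square$

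With primes denoting derivatives in $\theta$, and sums running over all atoms, define
$$\Gamma_F(\ell)=2\sum_jw_\ell''(\theta_j)\mu_j^2,\qquad \Gamma_H(\ell)=\max_{w\in\mathcal M_\ell}\sum_jw''(\theta_j)\mu_j^2 .$$

**Theorem 2.** *Under Assumption 3, in Problems F and H respectively,*
$$J_\kappa=J_\infty+\frac{\Gamma_F}{\kappa}+o(\kappa^{-1}),\qquad \gamma_\kappa=\gamma_\infty\Big(1+\frac{\Gamma_H}{\kappa}+o(\kappa^{-1})\Big).$$
*Here $J_\infty=\min_\ell J(\ell)$ and $\gamma_\infty=\min_\ell\gamma(\ell)$. The constants $\Gamma_F,\Gamma_H$ are the minima of $\Gamma_F(\ell),\Gamma_H(\ell)$ over the finitely many optimal branches.*

*In Problem F, convergence is geometric if some optimal branch has $w_\ell>0$ on $\mathbb T$. In Problem H, it is geometric if some optimal branch has $\mu=0$, and otherwise $\Gamma_H>0$.*

The limits are the stable-controller optima studied in [7], [8]. The new assertions concern finite $\kappa$.

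**Proof.** *Step 1: the loss as an integral.* For $q$ on the branch $\ell$, put $U=\log|q/c|-g_\ell$. By (16),
$$\langle wU\rangle=\int w\,d\mu\qquad(w\in\mathcal W). \tag{17}$$
In Problem F, $|c/q|^2=w_\ell e^{-2U}$ and $\langle w_\ell U\rangle=0$. With $\Psi(s)=e^{-2s}-1+2s\ge0$, this gives
$$\langle|c/q|^2\rangle-J(\ell)=\langle w_\ell\Psi(U)\rangle. \tag{18}$$
In Problem H, put $\tau=\log(\max_{\mathbb T}|c/q|/\gamma(\ell))$. Then
$$U+\tau\ge0,\qquad \tau=\langle w(U+\tau)\rangle\quad(w\in\mathcal M_\ell). \tag{19}$$
In particular, $J(\ell)$ and $\gamma(\ell)$ are lower bounds on their branch.

Below, $c_{\rm out}$ is the polynomial without zeros in $\overline{\mathbb D}$ such that $|c_{\rm out}|=|c|$ on $\mathbb T$ and $c_{\rm out}(0)>0$.

*Step 2: upper bound in Problem F.* Fix a branch. Write $w_\ell=|F|^2$, where $F$ is real rational, analytic near $\overline{\mathbb D}$, has no zeros in $\mathbb D$, and has $F(0)>0$. Put $r=1-n^{-3/4}$ and $F_r(\lambda)=F(r\lambda)$.

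Take $E_n$ from Lemma A2, with $\mu^{(n)}=\mu$. Let $\tilde q_n$ be $E_n$ times the Taylor polynomial of $c_{\rm out}/F_r$ of degree $\lceil n^{7/8}\rceil$. Since $|1/F|\le C(1-|\lambda|)^{-\nu}$, the truncation error on $\overline{\mathbb D}$ is $O(e^{-c_0n^{1/8}})$. Also $|c_{\rm out}/F_r|\ge c_0$ there.

By (15), $\langle w\log|F_r|\rangle$ is linear in finitely many derivatives of $\log F_r$ at points of $\mathbb D$. It is therefore Lipschitz in $r$ up to $r=1$, where its limit is $\langle w\log|F|\rangle$. Hence
$$\langle w\log|\tilde q_n|\rangle=\ell(w)+O(n^{-3/4}).$$
Lemma A3 gives a controller of memory at most $n+o(n)$ on this branch, with
$$U=\log|E_n|-\log Y,\qquad Y=|F_r/F|\,(1+O(n^{-3/4})).$$
For $|s|\le1$ one has $|1-s|\le2|1-rs|$. Applied to the factors of $F$, this gives $Y\ge c_0$. Therefore
$$w_\ell\Psi(-\log Y)\le Cw_\ell(Y-1)^2=O(n^{-3/2}).$$
Since $\Psi'\le2$ and $\log|E_n|\ge0$, the loss (18) is at most
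$$2\langle w_\ell\log|E_n|\rangle+O(n^{-3/2})=\Gamma_F(\ell)/n+o(1/n).$$

*Step 3: upper bound in Problem H.* Fix a branch and $\Gamma>\Gamma_H(\ell)$. Let $\mathcal W_0$ consist of the $w\in\mathcal W$ with $w(\theta_j)=w'(\theta_j)=0$ for all $j$. Its nonnegative elements are the nonnegative multiples of elements of $\mathcal M_\ell$. So
$$\Delta(w)=\Gamma\langle w\rangle-\sum_jw''(\theta_j)\mu_j^2$$
is positive at every nonzero $w\in\mathcal W_0\cap\mathcal W_+$.

The functionals $w\mapsto\langle w\omega\rangle$, with $\omega$ a strictly positive cosine polynomial, form an open convex cone in the dual of $\mathcal W_0$. This cone contains $\Delta$. Otherwise, separation would give a nonzero $w\ge0$ in $\mathcal W_0$ with $\Delta(w)\le0$. Thus, for one such $\omega$,
$$\Delta(w)=\langle w\omega\rangle+\sum_j\big(s_jw(\theta_j)+t_jw'(\theta_j)\big)\qquad(w\in\mathcal W).$$
By symmetrization, $s_j$ can be taken even and $t_j$ odd under $\theta_j\mapsto-\theta_j$.

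Apply Lemma A2 to the even measure with masses $\mu_j+s_j/n$ at the points $\theta_j+t_j/(n\mu_j)$. It gives
$$\langle w\log|E_n|\rangle=\int w\,d\mu+\frac{\langle w(\Gamma-\omega)\rangle}{n}+o(1/n).$$
Let $f_\omega$ be the polynomial with real part $\omega$ on $\mathbb T$. Let $\tilde q_n$ be $E_n$ times the Taylor polynomial of degree $\lceil\sqrt n\rceil$ of
$$c_{\rm out}\exp\big(g_\ell+(f_\omega-\Gamma)/n\big).$$
The truncation error is $O(e^{-\sqrt n})$. By (16), $\langle w\log|\tilde q_n|\rangle=\ell(w)+o(1/n)$. Since $|E_n|\ge1$ and $\omega>0$, Lemma A3 gives a controller of memory at most $n+o(n)$ with $\tau\le\Gamma/n+o(1/n)$. Now let $\Gamma$ decrease to $\Gamma_H(\ell)$.

*Step 4: lower bounds.* A bound on either cost bounds $\langle|q|^{-2}\rangle$. Since $\langle\log|q|\rangle=0$, it also bounds $\log|q|$ in $L^1$, so only finitely many branches can occur. With Steps 1–3, this proves the formulas for the limits and the finiteness of the set of optimal branches.

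Take controllers of memory $\kappa$ within $\kappa^{-2}$ of optimal. Every subsequence has a further subsequence on one optimal branch $\ell$. Along it, the loss tends to zero and $\deg q\le\kappa+O(1)$.

In Problem H put $V=U+\tau$. In Problem F put $V=(U-\frac12)_+$, so that $\Psi(U)\ge2V$. In both cases $V\ge0$, and $U-V$ is bounded in $L^2$ and tends to zero in $L^1$. This is immediate in Problem H. In Problem F, (18) gives $U\to0$ in measure, and the $L^2$ bound follows from
$$-\tfrac12\log^+|c/q|^2-\tfrac12|\log w_\ell|\le U-V\le\tfrac12 .$$

By (17), $\langle wV\rangle\to\int w\,d\mu$ for all $w\in\mathcal W$, including $w=1$. The uniqueness in Lemma 2 shows that $V\,d\theta/2\pi\to\mu$ weakly. Lemma A1, applied in (18) and (19), now gives
$$\liminf\kappa\big(\langle|c/q|^2\rangle-J(\ell)\big)\ge\Gamma_F(\ell),\qquad \liminf\kappa\tau\ge\Gamma_H(\ell).$$
Both expansions follow.

*Step 5: the remaining assertions.* In the stated geometric cases, $\mu=0$. The function $q_*=c_{\rm out}/F$, or respectively $q_*=c_{\rm out}e^{g_\ell}$, is analytic and zero-free near $\overline{\mathbb D}$, and has the optimal cost. By (15) and (16), $q_*\equiv a\pmod\beta$. So $(q_*-a)/b$ is analytic near $\overline{\mathbb D}$, and its Taylor polynomials converge geometrically.

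Finally, let $\mu\ne0$ in Problem H. The numerator of $w_\ell$ is divisible by $(\cos\theta-\cos\theta_j)^2$ for each pair of atoms $\pm\theta_j\notin\{0,\pi\}$. It is divisible by $1-\cos\theta$ for an atom at $0$, and by $1+\cos\theta$ for an atom at $\pi$. The product of these factors, divided by $|\beta|^2$ and normalized, lies in $\mathcal M_\ell$. Its second derivative is positive at every atom, so $\Gamma_H(\ell)>0$. $\square$

**Corollary 1.** *Consider an IT2 fuzzy plant and a fuzzy MOF controller of memory $\kappa$, as in [1], with any number of rules. Suppose that every sample is transmitted and that the normalized membership functions are continuous at the origin. Let (1) be the plant obtained by evaluating them there. If the fuzzy loop is mean-square exponentially stable, then $\sigma\le\sigma_\kappa$. If it also has $\mathscr H_\infty$ performance $\gamma$, then $\gamma\ge\gamma_\kappa$.*

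**Proof.** Multiply the augmented initial state and the disturbance by $s$. As $s\to0$, induction on $t$ shows that the trajectory divided by $s$ converges pathwise to that of the linear loop with memberships evaluated at the origin. Fatou's lemma transfers both estimates to this linear loop. $\square$

**Remark 3.** Event-triggered transmission is not analysed here. The lower bounds do constrain any design condition that also certifies the loop with zero triggering error.

## IV. Example Studies

The values below are obtained in closed form from Theorem 2.

**Example 1.** For $\alpha>1$, consider
$$x_1(t+1)=\alpha x_1(t)+x_2(t)+d(t),\qquad x_2(t+1)=u(t),\qquad y=z=x_1.$$
Here $a=1-\alpha\lambda$, $b=\lambda^2$ and $\mathcal W=\operatorname{span}\{1,\cos\theta\}$. There is one branch, with $\ell(1)=0$ and $\ell(\cos\theta)=-\alpha/2$.

*Case 1: disturbance attenuation.* Here $c=\lambda$. The minimizer is $1+\cos\theta$, and $\mu$ has mass $\alpha/2$ at $\pi$. Thus
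$$\gamma_\kappa=e^{\alpha/2}\Big(1+\frac{\alpha^2}{4\kappa}+o(\kappa^{-1})\Big).$$
As $\varepsilon\to0$, relative accuracy $\varepsilon$ requires asymptotically $\alpha^2/(4\varepsilon)$ stored samples. This plant satisfies Assumption 1, and also Assumption 2 by Remark 1. The second rate in Theorem 1 therefore cannot be replaced by $o(1/\kappa)$.

*Case 2: fading threshold.* Put $m=\alpha-1/\alpha$. Then $L(1)=-\log\alpha$ and $L(\cos\theta)=-m/2$. By concavity, a candidate $w_\ell$ is optimal if (16) holds with $\mu$ supported on its zeros.

For $m<1$, this gives $w_\ell=\alpha^2|1+m\lambda|^2$, and $J_\kappa$ converges geometrically to $\alpha^2(1+m^2)$. For $m>1$, it gives $w_\ell=2\alpha^2e^{m-1}(1+\cos\theta)$, with an atom of mass $(m-1)/2$ at $\pi$. Hence
$$1+\sigma_\kappa^{-2}=2\alpha^2e^{m-1}\Big(1+\frac{(m-1)^2}{2\kappa}+o(\kappa^{-1})\Big).$$
The convergence changes from geometric to order $1/\kappa$ as $\alpha$ crosses $(1+\sqrt5)/2$. For $\alpha=3$, the limit is $J_\infty=18e^{5/3}\approx95.3$, and $\Gamma_F=25e^{5/3}\approx132.4$.

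## V. Conclusions

This paper has quantified the trade-off between memory and performance for linear plants that transmit every sample. Under rank conditions, the multivariable mean-square $\mathscr H_\infty$ loss is $O(\kappa^{-1/2})$. With nondegeneracy it is $O(\kappa^{-1}\log\kappa)$, and a fading-free example shows that this is optimal up to the logarithm. For scalar plants satisfying Assumption 3, the coefficient of $1/\kappa$ has been determined for the fading threshold and for fading-free output disturbance attenuation. It remains open whether Assumption 2 and the logarithm can be removed, and which upper bounds hold for fuzzy plants and event-triggered transmission.

## Appendix

In Lemmas A1 and A2, $\mu$ is an even measure with finitely many atoms $\mu_j>0$ at points $\theta_j$.

**Lemma A1.** *Let $q_n$ be polynomials of degree at most $n$ without zeros in $\overline{\mathbb D}$, where $n\to\infty$ along a sequence. Let $V_n\ge0$ be such that $\log|q_n|-V_n$ is bounded in $L^2$ and $V_n\,d\theta/2\pi\to\mu$ weakly. If $w\ge0$ is smooth and vanishes at every $\theta_j$, then*
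$$\liminf n\langle wV_n\rangle\ge\sum_jw''(\theta_j)\mu_j^2 .$$

**Proof.** Let $\Lambda$ multiply the $k$th Fourier coefficient by $|k|$. It gives the outward normal derivative of the harmonic extension. If $\lambda_k$ are the zeros of $q_n$, then on $\mathbb T$
$$\Lambda\log|q_n|=\sum_k\operatorname{Re}\frac{\lambda}{\lambda-\lambda_k}\le\frac n2 .$$
Fix $j$ and measure angles from $\theta_j$. Put $\delta^2=8\mu_j/n$ and $\chi=(\delta^2-\theta^2)_+^{3/2}$, so that $\langle\chi\rangle=3\delta^4/16$.

On the real line, $\chi$ is the real part of
$$\Phi(s)=(\delta^2-s^2)^{3/2}-is^3+\tfrac32i\delta^2s.$$
With the root positive on the imaginary axis, $\Phi$ is analytic in the upper half-plane and vanishes at infinity. Hence $\Lambda\chi$ is the $2\pi$-periodization of
$$\operatorname{Im}\Phi'(\theta)=\tfrac32\delta^2-3\theta^2+3|\theta|(\theta^2-\delta^2)_+^{1/2}=O\big(\min(\delta^2,\delta^4/\theta^2)\big).$$
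It follows that $\|\Lambda\chi\|_{L^2}=O(\delta^{5/2})$. Let $I$ be a fixed small arc about $0$ whose closure contains no other atom. Then $\Lambda\chi\ge\frac32\delta^2-3\theta^2-C\delta^4$ on $I$, and $\Lambda\chi\ge-C\delta^4$ off $I$.

Since $\Lambda$ is self-adjoint, $\langle\log|q_n|\,\Lambda\chi\rangle\le\frac n2\langle\chi\rangle$. Therefore
$$\tfrac32\delta^2(\mu_j+o(1))-3\langle1_I\theta^2V_n\rangle\le\tfrac3{32}n\delta^4+O(\delta^{5/2}),$$
which says that $\langle1_I\theta^2V_n\rangle\ge(2\mu_j^2+o(1))/n$. Use Taylor's formula for $w$, sum over disjoint arcs, and let the arcs shrink. $\square$

**Lemma A2.** *Let $\mu^{(n)}$ be even measures with the same number of atoms as $\mu$, whose masses $\mu_j^{(n)}$ and positions $\theta_j^{(n)}$ converge to those of $\mu$. For large $n$, there are polynomials $E_n$ of degree at most $n$, without zeros in $\overline{\mathbb D}$, such that $E_n(0)>0$ and $1\le|E_n|\le e^{C\sqrt n}$ on $\mathbb T$. For each smooth $w$ they satisfy*
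$$\langle w\log|E_n|\rangle=\int w\,d\mu^{(n)}+\frac1n\sum_jw''(\theta_j)\mu_j^2+o(1/n).$$

**Proof.** With $T_n$ the Chebyshev polynomial, put
$$S_\delta(\theta)=n^{-2}\,T_n\Big(\frac{\cos(\theta/2)}{\cos(\delta/2)}\Big)^2,\qquad B_\delta=\tfrac12\log(1+S_\delta).$$
The function $S_\delta$ is an even trigonometric polynomial of degree $n$. It is at most $n^{-2}$ for $\delta\le|\theta|\le\pi$. For $|\theta|\le\delta=O(n^{-1/2})$, the identity $T_n(\cosh s)=\cosh ns$ gives
$$B_\delta=\tfrac n2\sqrt{\delta^2-\theta^2}+O(\log n).$$
Hence
$$\langle B_\delta\rangle=n\delta^2/8+o(1),\qquad \langle\theta^2B_\delta\rangle=n\delta^4/32+o(1/n).$$
By continuity, choose $\delta_j=O(n^{-1/2})$ with $\langle B_{\delta_j}\rangle=\mu_j^{(n)}$ exactly, using the same value for opposite atoms. Then $n\delta_j^2\to8\mu_j$, so the second moment is $(2\mu_j^2+o(1))/n$.

Let $E_n$ be the Fejér–Riesz factor, without zeros in $\overline{\mathbb D}$ and positive at $0$, defined by
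$$|E_n|^2=1+\sum_jS_{\delta_j}(\theta-\theta_j^{(n)}).$$
At each $\theta$, at most one term of the sum exceeds $n^{-2}$. So $\log|E_n|=\sum_jB_{\delta_j}(\theta-\theta_j^{(n)})+O(n^{-2})$. Taylor's formula for $w$ at each $\theta_j^{(n)}$ finishes the proof, since the linear terms vanish by symmetry. $\square$

**Lemma A3.** *Let Assumption 3 hold and fix a branch $\ell$. Let $\tilde q_n$ be polynomials of degree at most $n+o(n)$, without zeros in $\overline{\mathbb D}$, with $\tilde q_n(0)>0$ and $c_0\le|\tilde q_n|\le e^{C\sqrt n}$ on $\mathbb T$. Suppose that*
$$\langle w\log|\tilde q_n|\rangle=\ell(w)+O(\varepsilon_n)\qquad(w\in\mathcal W),$$
*where $\varepsilon_n\to0$. For large $n$, there is a stabilizing $K$ of degree at most $n+o(n)$ such that $q=a+bK$ lies on $\ell$ and $\log|q/\tilde q_n|=O(\varepsilon_n+n^{-2})$ uniformly on $\mathbb T$.*

**Proof.** For polynomials $s$ of degree less than $\nu$, consider the map from $s$ to the functional $w\mapsto\langle w\log|1+s|\rangle$. By (15), its derivative at $0$ is invertible. The inverse function theorem gives $s=O(\varepsilon_n)$ such that $q_1=\tilde q_n(1+s)$ lies on $\ell$.

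Write $b=\beta b_1$, where all zeros of $b_1$ lie outside $\overline{\mathbb D}$. Put $k=\deg q_1+\lceil n^{3/4}\rceil$. Let $s_1$, of degree less than $\deg b_1$, interpolate $(a-q_1)/(\lambda^k\beta)$ at the zeros of $b_1$, with multiplicities. If $b_1$ is constant, take $s_1=0$.

Outside the disc, $|q_1(\lambda)|\le|\lambda|^{\deg q_1}\max_{\mathbb T}|q_1|$. Cauchy's estimates near the zeros of $b_1$ therefore give
$$s_1=O\big(e^{C\sqrt n-c_0n^{3/4}}\big).$$
Put $q=q_1+\lambda^k\beta s_1$. It is congruent to $a$ modulo $b$, and $q/q_1=1+O(n^{-2})$ on $\overline{\mathbb D}$. Also $\beta$ divides $\log(q/q_1)$, so the branch is unchanged. Take $K=(q-a)/b$. $\square$
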